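\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*),topsep=3pt,itemsep=1pt,parsep=2pt}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Thm]{Remark}
\newtheorem{Fact}[Thm]{Fact}
\newtheorem{Example}[Thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\sint}{\mathbin{\vcenter{\hbox{\tiny$\bullet$}}}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\numberwithin{equation}{section}

\begin{document}

\title{The Inverse Problem for the Opportunity Process and Optimal
Consumption with Power Utility}
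\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which processes are the opportunity process of a given power utility
agent in some semimartingale market. The utility weights are bounded away from
zero and infinity, and the probability space may be extended. For relative risk
aversion above one, an Euler inequality is necessary and sufficient, and the
market can be taken free of arbitrage. For risk aversion below one, the same
holds if the maximum of the process satisfies Carleman's moment condition. This
is sharp: every larger growth of the moments, in the sense that Carleman's series
converges, admits a counterexample. Without moment assumptions, a factorization
characterizes the opportunity processes of markets that have an optimal strategy
but possibly no martingale measure. We deduce optimal model-independent
restrictions on consumption.
\end{abstract}

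\section{Introduction}

We consider an agent who maximizes the expected power utility $D_t\frac1p x^p$ of
consumption or of terminal wealth, where the weight $D$ is bounded away from zero
and infinity. Nutz~\cite{N10} showed that in a general semimartingale market this
problem is governed by the \emph{opportunity process} $L$, and that the optimal
propensity to consume is $(D/L)^{1/(1-p)}$. From properties of $L$ which hold in
every market he obtained bounds and comparison results for consumption. Our
purpose is to find out how far such results can be improved. We therefore
prescribe a process and ask whether it is the opportunity process of \emph{some}
market, possibly on an extension of the probability space.

There is one evident restriction. Since the agent may stay out of the market, the
drift of $L$ satisfies an \emph{Euler inequality}; this can be read off from the
Bellman equation in~\cite{N12}. For $p<0$ we show that there is no other
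restriction. For instance, let $D\equiv1$, and let $\kappa$ be a c\`adl\`ag
adapted process with $\kappa,\kappa_->0$ and $\kappa_T=1$. Then $\kappa$ is the
optimal propensity to consume in an arbitrage-free market if and only if
\[
  \frac1{\kappa_s}\le t-s+E\big[\kappa_t^{p-1}\big|\cF_s\big]^{1/(1-p)},
  \qquad 0\le s\le t\le T.
\]
The case $t=T$ is the bound of \cite[Proposition~5.4]{N10}.

For $p\in(0,1)$ the Euler inequality is \emph{not} sufficient, and the
integrability needed to make it sufficient is much stronger than one might
expect. Let $(m_n)$ be positive and nondecreasing, and consider the processes
whose maximum has $L^n$-norms of order $O(m_n)$. We prove that the Euler
inequality characterizes the opportunity processes in this class if and only if
$\sum_n 1/m_n=\infty$. This is Carleman's condition from the theory of
quasi-analytic functions. Thus an exponential moment is enough, while moments of
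all orders are not.

Without any moment assumption, the Euler inequality for $p\in(0,1)$ has to be
replaced by a factorization into a martingale and a supermartingale. That
criterion is necessary and sufficient within the class of markets admitting an
optimal strategy. It does not decide whether the market can also be given a
martingale measure.

Earlier work on inverse consumption problems, such as He and Huang~\cite{HH} and
Cox, Hobson and Ob\l\'oj~\cite{CHO}, fixes a diffusion market and looks for the
utility function. Here the utility is fixed and the market is unknown. The
results of~\cite{N12} characterize $L$ when the market is given; we are not aware
of a previous description of its range over all markets.

Section~\ref{se:problem} formulates the problem and Section~\ref{se:euler}
discusses the Euler inequality. In Section~\ref{se:construction} we construct the
market and prove the two characterizations. Section~\ref{se:carleman} contains
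the moment criterion and the counterexamples. Section~\ref{se:appl} returns to
consumption and, for continuous markets and continuous opportunity processes
bounded away from zero and infinity, gives the exact form of the comparison
between two agents. An appendix provides the extension of the probability space.
Our stochastic calculus follows~\cite{JS}.

\section{The Inverse Problem}\label{se:problem}

\paragraph{Markets and Strategies.}
The framework is that of~\cite{N10}. A \emph{basis} is a filtered probability
space $(\Omega,\cF,\F,P)$ with finite horizon $T$, the usual conditions and
trivial $\cF_0$. A \emph{market} is an $\R^d$-valued semimartingale $R$ with
$R_0=0$, for some $d$. The asset prices are $S=\cE(R)$ and the interest rate is
zero. The market is \emph{arbitrage-free} if $S$ has an equivalent
$\sigma$-martingale measure.

Let $\mu(dt)=dt$ if there is intermediate consumption and $\mu=0$ otherwise, and
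put $\mu^\circ=\mu+\delta_{\{T\}}$. Both cases are covered unless we say
otherwise. Integrals are denoted by $\sint$. A \emph{strategy} consists of a
predictable $R$-integrable process $\pi$ with $\cE(\pi\sint R)>0$ and an optional
\emph{propensity to consume} $\tilde\kappa\ge0$ with
$\int_0^T\tilde\kappa_t\,dt<\infty$ and $\tilde\kappa_T=1$. With unit initial
capital, its wealth and consumption are
\[
  X=\cE(\pi\sint R)\,e^{-\tilde\kappa\sint\mu},\qquad c=\tilde\kappa X.
\]

\paragraph{Preferences.}
We fix $p\in(-\infty,0)\cup(0,1)$ and set $\beta=1/(1-p)$. The utility is
$U_t(x)=D_t\frac1p x^p$ for a c\`adl\`ag adapted process $D$.
\textbf{Throughout the paper, $0<k_1\le D\le k_2$ for two constants $k_1,k_2$.}
The agent maximizes $E[\int_0^T U_t(c_t)\,\mu^\circ(dt)]$. We call the market
\emph{solvable} if the supremum is finite and attained. Arbitrage-free markets
with a finite supremum are solvable; see \cite[Proposition~2.3]{N10}. We shall
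use the following from \cite[Propositions~3.1, 3.4, Lemma~3.5]{N10} and
\cite[Theorem~3.2]{N12}.

\begin{Fact}\label{fa:L}
In a solvable market there is a unique c\`adl\`ag semimartingale $L$, the
opportunity process, such that for any strategy with wealth $X$,
\[
  \tfrac1p L_tX_t^p=\esssup_{\tilde c}
  E\Big[\int_t^T U_s(\tilde c_s)\,\mu^\circ(ds)\Big|\cF_t\Big].
\]
Here $\tilde c$ runs over the consumption of all strategies that agree with the
given one on $[0,t]$. Moreover:
\begin{enumerate}
\item $L,L_->0$ and $L_T=D_T$. If $p>0$, then $L\ge k_1$. If $p<0$, then $L$ is
bounded.
\item For a strategy with expected utility greater than $-\infty$, the process
$\frac1p\big(LX^p+(Dc^p)\sint\mu\big)$ is a supermartingale. For an optimal
strategy it is a martingale.
\item The optimal propensity to consume is $(D/L)^\beta$, uniquely
$P\otimes\mu^\circ$-a.e.
\end{enumerate}
\end{Fact}

\paragraph{Candidates and Attainability.}
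Now fix a basis, $p$ and $D$, but no market. A \emph{candidate} is a c\`adl\`ag
adapted process $\ell$ with $\ell,\ell_->0$ and $\ell_T=D_T$. We associate with
it the processes
\begin{equation}\label{eq:G}
  \kappa:=(D/\ell)^\beta,\qquad K:=\kappa\sint\mu,\qquad G:=\ell\,e^{(1-p)K}.
\end{equation}
The paths of $\kappa$ are bounded, so that $K$ is finite and continuous. We also
note that $D\kappa^{p-1}=\ell$.

The given basis may carry too little randomness to support a risky asset. An
\emph{extension} is a basis $(\bar\Omega,\bar\cF,\bar\F,\bar P)$ with a
measure-preserving map to $\Omega$ under which $\F$ becomes a subfiltration of
$\bar\F$, and such that all $\F$-martingales are $\bar\F$-martingales. By
Br\'emaud and Yor~\cite{BY}, the last requirement is equivalent to
\begin{equation}\label{eq:immersion}
  E[\eta|\cF_T]=E[\eta|\cF_t]\quad
  \text{for all $t$ and all $\bar\cF_t$-measurable }\eta\ge0.
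\end{equation}
A candidate is \emph{attainable} if it is the opportunity process of a solvable
market on some extension. It is \emph{attainable without arbitrage} if that
market can be chosen arbitrage-free.

\section{The Euler Inequality}\label{se:euler}

We say that a candidate $\ell$ satisfies the \emph{Euler inequality} if
\begin{equation}\label{eq:E}\tag{E}
  \tfrac1p\Lambda\ \text{ is a supermartingale, where }\
  \Lambda:=\ell+(1-p)(\kappa\ell)\sint\mu.
\end{equation}
No asset prices appear in this condition. It has the following multiplicative
form.

\begin{Lemma}\label{le:euler}
Let $\ell$ be a candidate.
\begin{enumerate}
\item For $p\in(0,1)$, \eqref{eq:E} holds if and only if $G$ is a
supermartingale. In that case $\ell\ge k_1$ and $K$ is bounded.
\item For $p<0$, \eqref{eq:E} holds if and only if $\ell$ is bounded and $G$ is a
local submartingale.
\end{enumerate}
\end{Lemma}

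\begin{proof}
Under any of these conditions $\ell$ is a semimartingale and
$dG=e^{(1-p)K}d\Lambda$. Hence $G/p$ is a local supermartingale if and only if
$\Lambda/p$ is. For $p>0$ both processes are positive, so the word ``local'' can
be omitted. Moreover, \eqref{eq:E} gives $\ell_t\ge E[D_T|\cF_t]\ge k_1$, so that
$\kappa$ is bounded.

Let $p<0$. Then $\beta\in(0,1)$ and
$\kappa\ell=D^\beta\ell^{1-\beta}\le k_2^\beta(1+\ell)$. If $\ell$ is bounded, so
is $\Lambda$, and the ``if'' part follows. Conversely, assume~\eqref{eq:E} and
fix $t$ and $\Gamma\in\cF_t$. The function $f(s)=E[\ell_s1_\Gamma]$ on $[t,T]$ is
bounded by $E[\Lambda_T]$ and satisfies $f(s)\le CP[\Gamma]+C\int_s^Tf(u)\,du$,
where $C$ depends only on $p,k_2,T$. Gronwall's lemma yields
$f(t)\le Ce^{CT}P[\Gamma]$, and thus $\ell\le Ce^{CT}$.
\end{proof}

The next two lemmas are variants of arguments in \cite[Sections~3 and~5]{N12}. We
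prove them in the form that we need.

\begin{Lemma}\label{le:necessary}
Consider a solvable market and define~\eqref{eq:G} with $\ell=L$. Let
$\xi=\cE(\pi\sint R)>0$.
\begin{enumerate}
\item If $p>0$ or if $\xi$ is continuous, then $\frac1pG\xi^p$ is a local
supermartingale.
\item If $\pi$ is optimal, then $G\xi^p$ is a local martingale, and a martingale
if $p>0$.
\end{enumerate}
In particular, every attainable candidate satisfies~\eqref{eq:E}.
\end{Lemma}

\begin{proof}
The strategy $(\pi,\kappa)$ has wealth $X=\xi e^{-K}$ and satisfies
$Dc^p=\kappa LX^p$. With $Z:=LX^p+(Dc^p)\sint\mu$ we therefore have
\begin{equation}\label{eq:GZ}
  d(G\xi^p)=d(e^KLX^p)=e^K\,dZ.
\end{equation}

(i) For $p>0$, $Z$ is a supermartingale by Fact~\ref{fa:L}(ii). For $p<0$, let
$\sigma_n=\inf\{t:\kappa_t>n\text{ or }\xi_t<1/n\}\wedge T$. As $L$ is bounded,
$\kappa$ is bounded away from zero, and so is the consumption of the strategy
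$(\pi1_{[0,\sigma_n]},\kappa\wedge n)$. Fact~\ref{fa:L}(ii) for this strategy
shows that $Z/p$ stopped at $\sigma_n$ is a supermartingale. Almost surely,
$\sigma_n=T$ for large $n$. In both cases the claim follows from~\eqref{eq:GZ}.

(ii) Here $(\pi,\kappa)$ is optimal by Fact~\ref{fa:L}(iii), so $Z$ is a
martingale and $G\xi^p$ is a local martingale. If $p>0$, then $K$ is bounded and
$0<G\xi^p\le e^KZ$ is of class~(D).

The last assertion follows from (i) with $\pi=0$ and Lemma~\ref{le:euler},
because an $\F$-adapted $\bar\F$-supermartingale is an $\F$-supermartingale.
\end{proof}

\begin{Lemma}\label{le:verification}
Let $\ell$ be a candidate satisfying~\eqref{eq:E}. Consider a market with $S>0$
on an extension, and let $\xi=\cE(\pi\sint R)>0$. Suppose that $Y:=G\xi^{p-1}$
and $YS$ are local martingales. If $p>0$, suppose also that $G\xi^p$ is a
martingale. Then the market is solvable, $(\pi,\kappa)$ is optimal, and $L=\ell$.
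\end{Lemma}

\begin{proof}
Take any strategy, with wealth $\tilde X$ and consumption $\tilde c$. By
integration by parts, $\tilde Z:=Y\tilde X+(Y\tilde c)\sint\mu$ is $Y_0$ plus a
stochastic integral with respect to $(Y,YS)$. Being positive, it is a local
martingale by Ansel and Stricker~\cite{AS}, and then a supermartingale.

Let $X=\xi e^{-K}$, $c=\kappa X$ and $Z$ correspond to $(\pi,\kappa)$. Then
$Y=\ell X^{p-1}=Dc^{p-1}$ and $Z=\ell X^p+(Yc)\sint\mu$. The second term is
dominated by $Z_T\in L^1$, and the first one is of class~(D). Indeed, for $p>0$
we have $\ell X^p\le G\xi^p$. For $p<0$ we have
$\ell X^p=\ell^\beta Y^{1-\beta}$, where $\ell$ is bounded, $Y$ is a positive
supermartingale and $0<1-\beta<1$. Thus $Z$ is a martingale, and whenever
$\tilde X_t=X_t$,
\[
  E\Big[\int_t^T Y\tilde c\,d\mu^\circ\Big|\cF_t\Big]\le \ell_tX_t^p
  =E\Big[\int_t^T Yc\,d\mu^\circ\Big|\cF_t\Big].
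\]
We have $U(c)=\frac1pYc$ and, by concavity,
$U(\tilde c)\le U(c)+Y(\tilde c-c)$. Hence the conditional expected utility of
$\tilde c$ on $[t,T]$ is at most $\frac1p\ell_tX_t^p$, with equality for
$\tilde c=c$.
\end{proof}

\section{Construction of the Market}\label{se:construction}

Let $V$ be a c\`adl\`ag adapted nondecreasing process with $V_0=0$.
Lemma~\ref{le:clock} in the Appendix provides an extension carrying a process
$B$, an independent Brownian motion run with the clock $V$. For each $a\in\R$,
multiplication by
\begin{equation}\label{eq:Phi}
  \Phi(a):=\exp\big(aB-\tfrac12a^2V\big)
\end{equation}
turns (local) $\F$-martingales into (local) $\bar\F$-martingales.

\begin{Prop}\label{pr:market}
Let $\ell$ be a candidate satisfying~\eqref{eq:E}. Suppose that
\[
  G=G_0\,H^{1-p}N^p\,e^{-pA},
\]
where $H,N>0$ are local martingales starting at $1$ and $A$ is c\`adl\`ag,
adapted and nondecreasing with $A_0=0$. If $p>0$, suppose that $H$ is a
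martingale. Then $\ell$ is attained by the market with the single asset
\begin{equation}\label{eq:S}
  S=\frac HN\exp\big(B+(\tfrac12-p)V\big),\qquad V:=2\beta A.
\end{equation}
If $H=N$, this market is arbitrage-free.
\end{Prop}

\begin{proof}
We have $S=H\Phi(p)/(N\Phi(p-1))$. This is a semimartingale with $S,S_->0$, so
$S=\cE(R)$ for $R=S_-^{-1}\sint S$. Inserting $pA=\frac12p(1-p)V$, we find
\[
  GS^{p}=G_0H\,\Phi(p),\qquad GS^{p-1}=G_0N\,\Phi(p-1).
\]
Therefore Lemma~\ref{le:verification} applies with $\pi\equiv1$ and $\xi=S$. If
$H=N$, then $\Phi(p-1)S=\Phi(p)$, so $\Phi(p-1)$ is the density process of an
equivalent martingale measure.
\end{proof}

For $H=N$, \eqref{eq:S} is a time-changed Black--Scholes model. Kallsen and
Muhle-Karbe~\cite{KMK} solve the direct problem for terminal wealth in models
with conditionally independent increments, and Abi Jaber et al.~\cite{AGHH} study
consumption in models with a continuous variance clock. The idea of absorbing the
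slack of an Euler inequality in conditionally lognormal noise goes back to
Constantinides and Duffie~\cite{CD}, who use it to construct labor income for
given prices.

To apply the proposition, we recall the multiplicative decomposition
\cite[II.8.21]{JS}. A special semimartingale which is strictly positive together
with its left limits is the product of a strictly positive local martingale and a
strictly positive predictable process of finite variation. The latter factor is
nonincreasing for a local supermartingale and nondecreasing for a local
submartingale, and both factors are continuous if the given process is. Thus,
under~\eqref{eq:E}, Lemma~\ref{le:euler} gives for either sign of $p$
\begin{equation}\label{eq:mult}
  G=G_0\,M\,e^{-pA},
\end{equation}
where $M>0$ is a local martingale, $A$ is predictable and nondecreasing, $M_0=1$
and $A_0=0$.

\subsection{Risk Aversion Above One}

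\begin{Thm}\label{th:negative}
Let $p<0$. For a candidate $\ell$, the following are equivalent:
\begin{enumerate}
\item $\ell$ is attainable.
\item $\ell$ is attainable without arbitrage, with one risky asset.
\item $\ell$ satisfies~\eqref{eq:E}.
\end{enumerate}
\end{Thm}

\begin{proof}
Clearly (ii) implies (i), and (i) implies (iii) by Lemma~\ref{le:necessary}.
Given (iii), use~\eqref{eq:mult} and Proposition~\ref{pr:market} with $H=N=M$.
\end{proof}

Without intermediate consumption, \eqref{eq:E} states that $\ell$ is a
submartingale. In that case nothing can be added to \cite[Lemma~3.5(ii)]{N10}.

\subsection{Risk Aversion Below One}

For $p>0$ the same proof works provided that $M$ is a true martingale. The
general answer is as follows.

\begin{Thm}\label{th:positive}
Let $p\in(0,1)$. A candidate $\ell$ is attainable if and only if there are a
martingale $H>0$ and a supermartingale $Y>0$ on the given basis such that
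\begin{equation}\label{eq:factor}
  G=H^{1-p}\,Y^p.
\end{equation}
\end{Thm}

\begin{proof}
Assume~\eqref{eq:factor}. By H\"older's inequality $G$ is a supermartingale,
so~\eqref{eq:E} holds. We have $Y_->0$ by the minimum principle. It remains to
insert the multiplicative decomposition $Y=Y_0Ne^{-A}$ and to apply
Proposition~\ref{pr:market} with $H/H_0$.

Conversely, let $\ell$ be attained on an extension, let $\hat\pi$ be optimal and
$\xi=\cE(\hat\pi\sint R)$. By Lemma~\ref{le:necessary}, $\bar H:=G\xi^p$ is an
$\bar\F$-martingale. For $\varepsilon>0$ we have
$(\xi+\varepsilon)/(1+\varepsilon)=\cE(\pi\sint R)$ with
$\pi=\hat\pi\xi_-/(\xi_-+\varepsilon)$. The same lemma then shows that
\[
  G\,\frac{(\xi+\varepsilon)^p-\xi^p}{p\,\varepsilon}
\]
is a positive supermartingale. By Fatou's lemma, so is its limit
$G\xi^{p-1}=G^{1/p}\bar H^{1-1/p}$ as $\varepsilon\to0$. Writing
$\psi(x,y):=x\,(y/x)^{1/p}$, this means that
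\begin{equation}\label{eq:psi}
  E\big[G_t^{1/p}\,\psi(\bar H_t,\bar H_s)\big|\bar\cF_s\big]
  \le G_s^{1/p}\bar H_s,\qquad s\le t.
\end{equation}

We now return to the given basis. Let $H_t:=E[\bar H_T|\cF_t]$. Then
$E[\bar H_t|\cF_t]=H_t$, and $E[\bar H_s|\cF_t]=H_s$ by~\eqref{eq:immersion}. The
function $\psi$ is convex on $(0,\infty)^2$, being the perspective of
$y\mapsto y^{1/p}$. Hence $E[\psi(\bar H_t,\bar H_s)|\cF_t]\ge\psi(H_t,H_s)$.
Since $G$ is $\F$-adapted, conditioning~\eqref{eq:psi} on $\cF_s$ yields
\[
  E\big[G_t^{1/p}\,\psi(H_t,H_s)\big|\cF_s\big]\le G_s^{1/p}H_s.
\]
After division by $H_s^{1/p}$, this is the supermartingale property of
$Y:=G^{1/p}H^{1-1/p}$.
\end{proof}

The next example shows that~\eqref{eq:factor} is strictly stronger
than~\eqref{eq:E} and strictly weaker than the martingale property of $M$
in~\eqref{eq:mult}. It uses a first passage time, as do the classical examples on
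exponential martingales (cf.\ Kazamaki~\cite{Ka}).

\begin{Example}\label{ex:gbm}
Let $p\in(0,1)$, $D\equiv1$ and $\mu=0$. The time scale is then immaterial and we
identify $[0,T]$ with $[0,\infty]$. Let $\F$ be generated by a Brownian motion
$W$. For $r\in[1,2]$, let $\tau<\infty$ be the first zero of $1+W_t-rt/2$ and
\[
  \ell_t=G_t=\exp\big(1+W_{t\wedge\tau}-r(t\wedge\tau)/2\big).
\]
This candidate satisfies~\eqref{eq:E}. We claim that
\[
  \ell\text{ is attainable if and only if }\ r\ge r_p:=\frac2{1+\sqrt p}.
\]

Up to a constant, any martingale $H>0$ has the form $\cE(v\sint W)$. By It\^o's
formula, the drift rate of $Y=\ell^{1/p}H^{1-1/p}$ on $[0,\tau]$ is
\[
  \frac{Y}{2p^2}\big\{(1-p)(1-v)^2-p(r-1)\big\}.
\]
Put $v_0:=1-\sqrt{p(r-1)/(1-p)}$. The inequality $v_0\le r/2$ is equivalent to
$(1-r/2)^2\le pr^2/4$, that is, to $r\ge r_p$.

Let $r\ge r_p$ and choose $v=\frac r21_{[0,\tau]}$. Then $Y$ is a
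supermartingale. By Girsanov's theorem, $E[H_\infty]$ is the probability that a
driftless Brownian motion hits $-1$. So $H$ is a martingale on $[0,\infty]$ and
Theorem~\ref{th:positive} applies.

Let $r<r_p$ and suppose that~\eqref{eq:factor} holds. Then $v\ge v_0>r/2$ on
$[0,\tau]$. Under $dQ=H_\infty\,dP$, the process $1+W_t-rt/2$ has drift at least
$v_0-r/2>0$ up to $\tau$. Thus $Q[\tau=\infty]>0$, which contradicts $Q\ll P$.
This proves the claim. The same argument with $v=1_{[0,\tau]}$ shows that
$M=\cE(W^\tau)$ is not a martingale on $[0,\infty]$ when $r<2$.

For $r>r_p$, the market~\eqref{eq:S} is moreover arbitrage-free. Indeed, $V_t$ is
then a positive multiple of $t\wedge\tau$, so that $H/N=N'e^{bV}$ for an
$\F$-local martingale $N'$ and a constant $b$. With $a=p-1-b$, the process
$\Phi(a)S=N'\Phi(a+1)$ is a local martingale.
\end{Example}

\begin{Remark}
Let $\mu=0$. By Theorem~\ref{th:negative}, the set of attainable candidates is
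the same for all $p<0$. On $(0,1)$ it increases with $p$, because for $p<p'<1$
we have $H^{1-p}Y^p=H^{1-p'}(H^{1-p/p'}Y^{p/p'})^{p'}$ and the term in
parentheses is a supermartingale. In the setting of Example~\ref{ex:gbm} the
increase is strict.
\end{Remark}

\section{Carleman's Condition}\label{se:carleman}

\textbf{In this section, $p\in(0,1)$.} The candidates of Example~\ref{ex:gbm}
have heavy tails, which suggests that a moment of some finite order might
make~\eqref{eq:E} sufficient. This is not the case. We write $\|\cdot\|_n$ for
the norm of $L^n(P)$.

\begin{Thm}\label{th:carleman}
Let $0<m_1\le m_2\le\cdots$ be real numbers and consider the condition
\begin{equation}\label{eq:moments}
  \big\|\sup\nolimits_{t\le T}\ell_t\big\|_n=O(m_n)\quad\text{as }n\to\infty.
\end{equation}
\begin{enumerate}
\item If $\sum_n1/m_n=\infty$, then every candidate satisfying~\eqref{eq:E}
and~\eqref{eq:moments} is attainable without arbitrage, with one risky asset.
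\item If $\sum_n1/m_n<\infty$, then for $D\equiv1$ there is a continuous
candidate in a Brownian filtration which satisfies~\eqref{eq:E}
and~\eqref{eq:moments} and is not attainable. In fact, no solvable market on any
basis has an opportunity process with the same law.
\end{enumerate}
\end{Thm}

Taking $m_n=n$, we see that~\eqref{eq:E} suffices if
$E[\exp(\varepsilon\sup_t\ell_t)]<\infty$ for some $\varepsilon>0$. This includes
the bounded candidates, which correspond to the reverse H\"older inequality by
\cite[Proposition~4.5]{N10}. Taking $m_n=n\log^2(n+1)$, we obtain a
counterexample with $E[\exp(\sup_t\ell_t^{\,\gamma})]<\infty$ for all
$\gamma\in(0,1)$. The series in the theorem is the one in the Denjoy--Carleman
theorem~\cite{Ca}, but our proofs do not use that result.

\subsection{Sufficiency}

It is classical to estimate the loss of mass of a local martingale through a tail
probability; see Hulley and Ruf~\cite{HR} and the references there. In the
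following lemma we sum such estimates over all levels.

\begin{Lemma}\label{le:carleman}
Let $M$ be a local martingale and let $a$ be a c\`adl\`ag predictable
nondecreasing process with $a_0=0$. Suppose that $Me^{-a}\ge\varepsilon$ for a
constant $\varepsilon>0$, and that $\eta:=\sup_tM_te^{-a_t}$ satisfies
$\sum_n1/\|\eta\|_n=\infty$. Then $M$ is a martingale.
\end{Lemma}

\begin{proof}
As $M$ is a positive supermartingale, we have to show that
$\delta:=M_0-E[M_T]\ge0$ vanishes. The assumption implies that all moments of
$\eta$ are finite. Put $u_n:=e^nP[a_T\ge n]$. Then
\[
  \sum_{n\ge1}u_n\le2E[e^{a_T}]\le2E[M_T]/\varepsilon<\infty.
\]
Fix $n\ge2$. The time $\sigma=\inf\{t:a_t\ge n\}$, with $\inf\emptyset=\infty$,
is strictly positive and predictable. Let $(\sigma_j)$ announce $\sigma$. On
$[0,\sigma_j\wedge T]$ we have $M\le e^n\eta$, so that
$M_0=E[M_{\sigma_j\wedge T}]$. By dominated convergence,
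\[
  M_0=E[M_T1_{\{a_T<n\}}]+E[M_{\sigma-}1_{\{a_T\ge n\}}].
\]
Together with H\"older's inequality, this gives
\[
  \delta\le e^nE[\eta1_{\{a_T\ge n\}}]\le e\,\|\eta\|_n\,u_n^{1-1/n}.
\]
Distinguishing the cases $u_n\ge2^{-n}$ and $u_n<2^{-n}$, we see that
$u_n^{1-1/n}\le2u_n+2^{1-n}$. Hence $\sum_n\delta/\|\eta\|_n<\infty$, and so
$\delta=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:carleman}(i)]
By Lemma~\ref{le:euler}, $k_1\le G\le C\ell$ for a constant $C$.
Lemma~\ref{le:carleman} with $a=pA$ shows that $M$ in~\eqref{eq:mult} is a
martingale. We conclude by Proposition~\ref{pr:market} with $H=N=M$.
\end{proof}

\subsection{The Counterexample}

We alternate fair double-or-nothing bets with periods of decrease. During a bet,
the factorization~\eqref{eq:factor} leaves no freedom for $H$. This will force
$H$ to put mass on the null event that all bets are won.

\begin{proof}[Proof of Theorem~\ref{th:carleman}(ii)]
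\emph{Step 1: The stakes.} For $k\ge1$, let
\[
  h_k:=\inf_{n\ge1}m_n2^{k/(2n)}.
\]
Then $m_1\le h_k\le h_{k+1}\le2h_k$. Grouping the indices $n$ into the blocks
$[2^j,2^{j+1})$, we obtain $1/h_k\le\sum_{j\ge0}2^{-k/2^{j+2}}/m_{2^j}$.
Therefore, by Cauchy's condensation test,
\begin{equation}\label{eq:stakes}
  \sum_{k\ge1}\frac1{h_k}\le\frac4{\log2}\sum_{j\ge0}\frac{2^j}{m_{2^j}}<\infty.
\end{equation}

\emph{Step 2: The bets.} Let $\F$ be generated by a Brownian motion $W$ and fix
times $0=t_1<s_1<t_2<s_2<\cdots$ converging to $T/2$. Set $\Gamma_1=\Omega$ and
$\Gamma_{k+1}=\Gamma_k\cap\{W_{s_k}>W_{t_k}\}$, so that $P[\Gamma_k]=2^{1-k}$. On
$[t_k,s_k]$ we define $F_t:=2h_kP[\Gamma_{k+1}|\cF_t]$. In particular,
\[
  F_{t_k}=h_k1_{\Gamma_k},\qquad F_{s_k}=2h_k1_{\Gamma_{k+1}}.
\]
On $[s_k,t_{k+1}]$ we interpolate linearly; there $F$ is adapted and
nonincreasing. Finally, $F_{T/2}:=0$. Almost every path vanishes near $T/2$, so
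$F$ is a continuous nonnegative supermartingale on $[0,T/2]$. Since
$h_k^n\le m_n^n2^{k/2}$,
\begin{equation}\label{eq:Fmoments}
  E\big[\sup\nolimits_tF_t^n\big]\le\sum_{k\ge1}(2h_k)^n2^{1-k}\le5\,(2m_n)^n.
\end{equation}

\emph{Step 3: The candidate.} Let $b:=(\mu^\circ[0,T])^{1-p}$. On $[0,T/2]$ we
put
\[
  x:=1-(b+F)^{-\beta}\sint\mu,\qquad \ell:=(b+F)\,x^{1-p}.
\]
Then $1\ge x_t\ge\mu^\circ[t,T]/\mu^\circ[0,T]$, and hence
$\ell_t^\beta\ge\mu^\circ[t,T]$. Moreover, $\kappa=(b+F)^{-\beta}/x$. This shows
that $e^{-K}=x$ and $G=b+F$ on $[0,T/2]$.

On $[T/2,T]$ we let $\ell^\beta$ be affine in $t$ with terminal value $1$. As
$\ell_{T/2}^\beta\ge\mu^\circ[T/2,T]$, we have
$d(G^\beta)=e^K(d(\ell^\beta)+d\mu)\le0$ on this interval. Thus $\ell$ is a
continuous candidate and $G$ is a supermartingale, which gives~\eqref{eq:E}.
Since $\ell\le b+\sup_tF_t$, \eqref{eq:moments} follows from~\eqref{eq:Fmoments}.

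\emph{Step 4: No market exists.} Suppose that on some basis a solvable market has
an opportunity process with the law of $\ell$. From now on we work on that basis.
The associated process $G$ is a functional of the opportunity process, so it has
the same law as in Step~3. Hence the events $\Gamma_k:=\{G_{t_k}>b\}$ are a.s.\
decreasing, $P[\Gamma_k]=2^{1-k}$, and
\[
  G_{t_k}=b+h_k1_{\Gamma_k},\qquad G_{s_k}=b+2h_k1_{\Gamma_{k+1}}.
\]
In particular $\Gamma_{k+1}\in\cF_{s_k}$ and $E[G_{s_k}]=E[G_{t_k}]$. As $G$ is a
supermartingale by Lemma~\ref{le:necessary}, it follows that
$E[G_{s_k}|\cF_{t_k}]=G_{t_k}$. In other words,
$P[\Gamma_{k+1}|\cF_{t_k}]=\frac121_{\Gamma_k}$.

Let $H$ and $Y$ be given by Theorem~\ref{th:positive}. The inequality between the
geometric and the arithmetic mean yields
\[
  \frac{G_{s_k}}{G_{t_k}}\le(1-p)\frac{H_{s_k}}{H_{t_k}}+p\,\frac{Y_{s_k}}{Y_{t_k}}.
\]
The left side has expectation $1$ and the right side has expectation at most $1$.
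So equality holds a.s., which means that the three ratios coincide. We deduce
\begin{align*}
  E[H_T1_{\Gamma_{k+1}}]=E[H_{s_k}1_{\Gamma_{k+1}}]
  &=\frac{b+2h_k}{b+h_k}\,E[H_{t_k}1_{\Gamma_{k+1}}]\\
  &=\Big(1-\frac{b}{2(b+h_k)}\Big)E[H_T1_{\Gamma_k}].
\end{align*}
By~\eqref{eq:stakes}, the product of these factors is positive. Hence
$\lim_kE[H_T1_{\Gamma_k}]>0$. This is impossible, because $H_T$ is integrable and
$P[\Gamma_k]\to0$.
\end{proof}

\section{Applications}\label{se:appl}

\subsection{The Propensity to Consume}

\textbf{In this subsection there is intermediate consumption and $D\equiv1$.} Let
$\kappa$ be a c\`adl\`ag adapted process with $\kappa,\kappa_->0$ and
$\kappa_T=1$. We consider the following inequalities, for all $0\le s\le t\le T$:
\begin{equation}\label{eq:twodates}
\begin{cases}
  1/\kappa_s\le t-s+E[\kappa_t^{p-1}|\cF_s]^\beta&\text{if }p<0,\\[2pt]
  1/\kappa_s\ge t-s+E[\kappa_t^{p-1}|\cF_s]^\beta&\text{if }p\in(0,1).
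\end{cases}
\end{equation}
For $t=T$ they reduce to the threshold $(1+T-s)^{-1}$ of
\cite[Proposition~5.4]{N10}. For deterministic $\kappa$ they say that
$t+1/\kappa_t$ is nondecreasing or nonincreasing, respectively, which is strictly
more than the threshold.

\begin{Cor}\label{co:kappa}
If $\kappa$ is the optimal propensity to consume in a solvable market on an
extension, then~\eqref{eq:twodates} holds. Conversely, let~\eqref{eq:twodates}
hold, and if $p\in(0,1)$ assume in addition that
\[
  \sum_{n\ge1}\big\|\sup\nolimits_t\kappa_t^{p-1}\big\|_n^{-1}=\infty.
\]
Then $\kappa$ is the optimal propensity to consume in an arbitrage-free market on
an extension. The additional assumption is sharp in the sense of
Theorem~\ref{th:carleman}(ii).
\end{Cor}

\begin{proof}
Let $\ell:=\kappa^{p-1}$. In view of Fact~\ref{fa:L}(iii),
Lemma~\ref{le:necessary} and Theorems~\ref{th:negative} and~\ref{th:carleman}, it
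suffices to show that~\eqref{eq:twodates} is equivalent to~\eqref{eq:E}.

Assume~\eqref{eq:E}. Fix $a>0$ and put $y_u=a+t-u$ for $u\le t$. Then
\[
  d(\ell y^p)+du=y^p\,d\Lambda
  +\big\{1-(1-p)(\kappa y)^p-p(\kappa y)^{p-1}\big\}\,du.
\]
By the concavity of $z^p/p$, the expression in braces divided by $p$ is
nonpositive. So $\frac1p(\ell_uy_u^p+u)$ is a local supermartingale. It is
bounded below by Lemma~\ref{le:euler}, hence a supermartingale, and
\[
  \tfrac1p\,\ell_s(t-s+a)^p\ge\tfrac1p\big(t-s+a^pE[\ell_t|\cF_s]\big).
\]
By continuity, this holds a.s.\ for all $a>0$ simultaneously. The choice
$a=E[\ell_t|\cF_s]^\beta$ gives $\frac1p\ell_s\ge\frac1p(t-s+a)^{1-p}$, which
is~\eqref{eq:twodates}.

Now assume~\eqref{eq:twodates}. The case $t=T$ shows that $\kappa^p=\kappa\ell$
is bounded, and that $\ell$ is bounded if $p<0$. If $p>0$, the case $s=0$ shows
that $\ell_t$ is integrable. The function $z\mapsto(z^+)^{1-p}$ is convex for
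$p<0$, and concave on $[0,\infty)$ for $p>0$. Comparing it with its tangent at
$1/\kappa_s$, we get
\[
  \tfrac1p\big(E[\ell_t|\cF_s]-\ell_s+(1-p)\kappa_s^p\,(t-s)\big)\le0.
\]
We sum these inequalities along a partition of a given interval, condition on its
left endpoint and let the mesh tend to zero. Bounded convergence
yields~\eqref{eq:E}.
\end{proof}

\subsection{Comparison of Two Agents}

Propositions~5.3 and~5.6 of~\cite{N10} compare agents with different investment
opportunities or different weights. For continuous markets and continuous
opportunity processes bounded away from zero and infinity, we can describe all
pairs that occur.

Let agent $i\in\{1,2\}$ have exponent $p_i$ and weight $D^i$; the measure $\mu$
is again either $0$ or $dt$. \textbf{Let $\ell^i$ be a continuous candidate for
agent $i$ which satisfies~\eqref{eq:E} and is bounded away from zero and
infinity.} We write~\eqref{eq:mult} as $G^i=G^i_0\,\cE(N^i)e^{-p_iA^i}$, with
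$N^i$ and $A^i$ continuous. With $C:=A^1+A^2+\br{N^1-N^2}$, we define predictable
processes $\rho_i,\zeta\ge0$ by
\[
  \rho_i^2=2(1-p_i)\frac{dA^i}{dC},\qquad \zeta^2=\frac{d\br{N^1-N^2}}{dC}.
\]
They depend only on the candidates and the preferences. The process $\zeta$ is
the volatility of $\log(\ell^1/\ell^2)$.

\begin{Thm}\label{th:pairs}
Consider arbitrage-free markets with continuous returns on extensions of the
basis.
\begin{enumerate}
\item There is such a market in which $\ell^1$ is attained by agent~1, and
$\ell^2$ by agent~2 restricted to a subset of the assets, if and only if
$\rho_2\le\rho_1+\zeta$ holds $P\otimes C$-a.e.
\item There is such a market in which $\ell^1$ and $\ell^2$ are attained with both
agents trading all assets if and only if $|\rho_1-\rho_2|\le\zeta$ holds
$P\otimes C$-a.e.
\end{enumerate}
\end{Thm}

\begin{proof}
\emph{Necessity.} By symmetry it suffices to treat (i). Let $\hat\pi$ be optimal
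for agent~2, and write $\hat\pi\sint R=J+I$ with a continuous local martingale
$J$ and a continuous process $I$ of finite variation. The asserted inequality is
homogeneous, so we may replace $C$ by $C+\br J+\operatorname{Var}(I)$. Let
$\sigma=(d\br J/dC)^{1/2}$ and $\alpha_i=d(I+\br{N^i,J})/dC$.

Both agents can use $\lambda\hat\pi$ for every rational $\lambda$.
Lemma~\ref{le:necessary} and It\^o's formula show that, $P\otimes C$-a.e.,
\[
  \lambda\alpha_i-\frac{1-p_i}2\lambda^2\sigma^2\le\frac{\rho_i^2}{2(1-p_i)}
  \quad\text{for all }\lambda\in\R,
\]
with equality for $i=2$ and $\lambda=1$. For $i=1$ this gives
$|\alpha_1|\le\rho_1\sigma$. For $i=2$ it gives $\rho_2=(1-p_2)\sigma$ and
$\alpha_2=\rho_2\sigma$. The Kunita--Watanabe inequality yields
$|\alpha_1-\alpha_2|\le\zeta\sigma$. Hence $\rho_2\le\rho_1+\zeta$ where
$\sigma>0$, and $\rho_2=0$ elsewhere.

\emph{Sufficiency.} Applying Lemma~\ref{le:clock} twice, we obtain continuous
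local martingales $B^1,B^2$ with $\br{B^j}=C$, orthogonal to each other and to
$N^1,N^2$. Put $\theta:=\rho_1\wedge(\rho_2+\zeta)$ and
$\gamma:=(\theta-\rho_2)/\zeta$, with the convention $0/0=0$. The assumption
ensures that $|\gamma|\le1$. The local martingales
\[
  J^1:=\frac\gamma\zeta\sint(N^1-N^2)+\sqrt{1-\gamma^2}\sint B^1,\qquad J^2:=B^2
\]
are orthogonal and have quadratic variation $C$. Moreover,
$\br{N^1-N^2,J^1}=(\theta-\rho_2)\sint C$. We define two assets by
\[
  R^1:=J^1+\rho_2\sint C-\br{N^2,J^1},\qquad
  R^2:=J^2+\sqrt{\rho_1^2-\theta^2}\sint C,
\]
and give agent~2 access only to the first one. In case (ii) we have
$\theta=\rho_1$ and omit the second asset altogether.

For each $i$, the vector of returns available to agent $i$ now has the form
$J+\vartheta_i\sint C-\br{N^i,J}$ with $|\vartheta_i|=\rho_i$. Let
$\pi=\vartheta_i/(1-p_i)$ and $\xi=\cE(\pi\sint R)$. By It\^o's formula,
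\[
  G^i\xi^{p_i}=G^i_0\,\cE(N^i+p_i\pi\sint J),\qquad
  Y^i:=G^i\xi^{p_i-1}=G^i_0\,\cE(N^i-\vartheta_i\sint J),
\]
and the product of $Y^i$ with each available price process is a local martingale.

It remains to see that these exponentials are martingales. The process $G^i$ is
bounded away from zero and infinity, and $dG^i=G^i\,(dN^i-p_i\,dA^i)$. After
localization, this equation shows that $E[A^i_T-A^i_\tau|\bar\cF_\tau]$ is bounded
uniformly over all stopping times $\tau$. It\^o's formula for $(G^i)^2$ then
shows that $N^i$ is a BMO martingale. So is $\vartheta_i\sint J$, whose quadratic
variation is $2(1-p_i)A^i$. The stochastic exponential of a continuous BMO
martingale is a martingale \cite[Theorem~2.3]{Ka}. Hence
Lemma~\ref{le:verification} applies to both agents, and $Y^1/Y^1_0$ is the
density process of an equivalent local martingale measure.
\end{proof}

The drift computation and the use of BMO martingales are familiar from the direct
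problem; see Hu, Imkeller and M\"uller~\cite{HIM} and~\cite{N12}. To illustrate
the result, let the agents have the same preferences, let $\mu=0$, and let
$\ell^1,\ell^2$ be deterministic. The comparison of value processes used
in~\cite{N10} shows that $\frac1p\log(\ell^1/\ell^2)$ must be nonnegative. By
Theorem~\ref{th:pairs}(i), the exact requirement is that this function, which
vanishes at $T$, be nonincreasing.

\appendix
\section{Brownian Motion with a Given Clock}

We record the standard construction that was used in
Sections~\ref{se:construction} and~\ref{se:appl}.

\begin{Lemma}\label{le:clock}
Let $V$ be c\`adl\`ag, adapted and nondecreasing with $V_0=0$. There is an
extension with a c\`adl\`ag adapted process $B$, $B_0=0$, such that $N\Phi(a)$ is
a (local) martingale for every (local) $\F$-martingale $N$ and every $a\in\R$,
where $\Phi(a)$ is given by~\eqref{eq:Phi}. If $V$ is continuous, then $B$ is a
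continuous local martingale with $\br B=V$ which is orthogonal to all continuous
local $\F$-martingales.
\end{Lemma}

\begin{proof}
Take the product of $(\Omega,\cF,P)$ with the Wiener space, whose measure,
expectation and coordinate process we denote by $P'$, $E'$ and $(W'_u)_{u\ge0}$.
Let $B_t:=W'_{V_t}$, let $\cG_t$ be generated by $\cF_t$ and $(B_s)_{s\le t}$, and
let $\bar\F$ be the usual augmentation of $(\cG_t)$.

Let $s\le t$ and let $\eta$ be bounded and $\cG_s$-measurable. For fixed
$\omega$, the section $\eta(\omega,\cdot)$ depends only on $W'$ up to time
$V_s(\omega)$. Hence $E'[\eta\,\Phi_t(a)]=E'[\eta\,\Phi_s(a)]=:\eta'$, and $\eta'$
is bounded and $\cF_s$-measurable. For a martingale $N$, Fubini's theorem gives
\[
  E[\eta N_t\Phi_t(a)]=E[\eta'N_t]=E[\eta'N_s]=E[\eta N_s\Phi_s(a)].
\]
By right-continuity, the martingale property passes to $\bar\F$. The local
version follows by stopping, and the case $a=0$ shows that $\F$-martingales are
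preserved.

If $\Gamma\in\cG_{0+}$, then its sections have $P'$-probability $0$ or $1$ by
Blumenthal's law, since $V_{0+}=0$. This probability is $\cF_0$-measurable and
hence a.s.\ constant. So $\bar\cF_0$ is trivial and we have an extension.

Finally, let $V$ be continuous. It\^o's formula for the martingales $\Phi(1)$ and
$\Phi(-1)$ shows that $B$ has no drift and that $\br B=V$. Applied to $N\Phi(1)$,
it gives $\br{B,N}=0$.
\end{proof}

\end{document}
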